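# When Is Information Aging a Form of Data Processing? The Case of Stationary Gaussian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Markov source, information aging follows from the data processing inequality. We ask which other sources have the property that making the delivered samples older amounts to data processing. We consider noiseless samples of a scalar, continuous-time, stationary Gaussian source whose covariance is continuous and vanishes at infinity. The receiver keeps every sample, and the samples and the values to be inferred may be processed separately. We prove that the property holds if and only if the covariance is totally positive, that is, the source is a cascade of first-order low-pass filters driven by white noise, or a limit of such cascades. If only the mutual information with the current value is required to be monotone, a source of finite smoothness must still have an all-pole spectrum. For cascade sources, letting a sample wait in the queue is never useful. When the service times are i.i.d. and bounded away from zero, the threshold rule of Sun and Cyr is a deadline for signal-independent sampling, and zero-wait sampling is optimal if the service time is constant.

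## I. Introduction

Status-update systems are designed on the premise that a newer sample is worth more than an older one. The age of information [2] expresses this premise through the time elapsed since the newest delivered sample was taken. Sun and Cyr [1] gave it an information-theoretic basis. They measured freshness by the mutual information $I(X_t;\mathbf W_t)$ between the current source value and all delivered samples. For a Markov source, they showed that this quantity is a non-increasing function of the age, and they pointed out the resemblance between aging and data processing. They then obtained an optimal threshold sampler. The first step of that derivation is that no sample should wait in the queue.

Many sources are not Markov. If a sensor reports the position of a vehicle, the second newest sample is needed to estimate the velocity. Every delivered sample then has its own age, and it is not clear that reducing these ages helps. Moving an old sample toward a new one makes it fresher, but may also make it redundant.

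In this paper, we ask how far the resemblance noticed in [1] extends: *for which sources is every increase in the ages of the samples a form of data processing?* For the stationary Gaussian sources of Section II, our contributions are as follows:

- We answer the question completely (Theorem 1). The sources are those with spectral density $Ce^{-\gamma\omega^2}\prod_j(1+\delta_j^2\omega^2)^{-1}$, which we call cascade sources. They include non-Markov sources of every finite order, and of infinite order. The main step is to show that every canonical correlation between the samples and later source values is monotone in every sampling time.

- We study the weaker requirement that $I(X_t;\mathbf W_t)$ be monotone in each sampling time (Theorem 2). For a source of finite smoothness, this forces an all-pole spectrum. For a source that is not twice differentiable, it is equivalent to being a cascade source. A Matérn source satisfies it exactly when its smoothness parameter is a half-integer.

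- For cascade sources, we show that queueing is never useful. For i.i.d. service times bounded away from zero, the sampler never needs to wait beyond the threshold time of [1], and we give a sufficient condition for zero-wait sampling to be optimal (Theorem 3). We also give a discrete-time Gaussian source for which queueing is strictly useful.

### A. Relationship with Previous Work

The closest studies are [1] and the work of Shisher and Sun [5], [6].

- In [1], [3], [4], performance is a function of a single age. Here it depends on the ages of all delivered samples. The effect of older samples was studied for hidden Markov models in [7] and for correlated Wiener processes in [8].

- It was shown in [5], [6] that aging can be non-monotone for non-Markov sources. For a Gaussian AR($p$) source, [6] proves monotonicity when the receiver holds at least $p$ consecutive values, which restores the Markov property. It also proves approximate monotonicity for nearly Markov data. Our results are exact, allow arbitrarily spaced samples that age individually, and include a converse.

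- Totally positive covariances are described by Schoenberg's theorem [9]. The mutual information inequality in Theorem 2(a) compares two products of principal minors. Such inequalities for totally nonnegative matrices were classified in [12], [13], and we do not claim that one as a new matrix inequality. Theorem 1 needs the finer comparison of individual canonical correlations in Proposition 1.

- Three proof steps have antecedents. Lemma 2 is a discrete relative of the Grassmann convexity theorem of Saldanha, Shapiro, and Shapiro [14]. The link between higher-order Markov properties and all-pole spectra goes back to Doob [18]. The last step of our converse adapts ideas from the theory of bell-shaped functions [19], [20].

## II. System Model

The source $X_t$, $t\in\mathbb R$, is a real, zero-mean, stationary Gaussian process. Throughout, its covariance
$$K(t)=\mathbb E[X_0X_t]=\int e^{i\omega t}\,\mu(d\omega)$$
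is continuous, with $K(0)>0$ and $K(t)\to0$ as $t\to\infty$. Derivatives of $X_t$ are taken in mean square. The measure $\mu$ has no atoms, and a nonzero exponential polynomial has countably many zeros. Hence any finite collection of distinct values and existing derivatives of the source has a nonsingular covariance matrix.

Noiseless samples are taken at times $S_1<S_2<\cdots$ and sent through a FIFO queue whose server is first available at time $D_0$. Sample $i$ has service time $Y_i>0$. Its service starts and ends at
$$B_i=\max\{S_i,D_{i-1}\},\qquad D_i=B_i+Y_i .$$
At time $t$, the receiver holds $\mathbf W_t=(X_{S_i}:D_i\le t)$ and the time stamps. The sampling and service times are independent of the source, and information quantities are evaluated for their realized values.

Bold letters $\mathbf s=(s_1,\dots,s_n)$ and $\mathbf t=(t_1,\dots,t_m)$ denote strictly increasing tuples, and $X_{\mathbf s}=(X_{s_1},\dots,X_{s_n})$. We write $\mathbf s\le\mathbf s'$ if the tuples have equal length and $s_i\le s_i'$ for all $i$. We write $\mathbf s<\mathbf t$ if $s_n<t_1$. The vector $X_{\mathbf t}$ is the receiver's target. It is the current value when $m=1$, and may include future values when $m>1$.

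## III. Information Aging as Data Processing

We write $(U,V)\preceq(U',V')$ if there is a Markov chain $\tilde U-U'-V'-\tilde V$ such that $(\tilde U,\tilde V)$ has the law of $(U,V)$. This is exact non-interactive simulation [15]. It implies $I(U;V)\le I(U';V')$, and the same inequality for every dependence measure that obeys data processing in both arguments.

**Definition 1.** The source *ages by processing* if
$$(X_{\mathbf s},X_{\mathbf t})\preceq(X_{\mathbf s'},X_{\mathbf t})\quad\text{whenever }\mathbf s\le\mathbf s'<\mathbf t. \tag{1}$$
It *ages monotonically* if $I(X_t;X_{\mathbf s})\le I(X_t;X_{\mathbf s'})$ whenever $\mathbf s\le\mathbf s'$ and $s_n'<t$.

These are exactly the comparisons produced by a queue. The sampling times and service start times always satisfy $S_i\le B_i$. Conversely, any $\mathbf s\le\mathbf s'$ arises in this way, with $D_0=s_1'$ and $Y_i=s_{i+1}'-s_i'$.

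**Definition 2.** A *cascade source* is one with spectral density
$$f(\omega)=\frac{Ce^{-\gamma\omega^2}}{\prod_{j\ge1}(1+\delta_j^2\omega^2)},\qquad C>0,\quad \gamma,\delta_j\ge0,\quad 0<\gamma+\sum_j\delta_j^2<\infty. \tag{2}$$

If $\gamma=0$ and exactly $p$ of the $\delta_j$ are nonzero, the source is white noise passed through $p$ first-order low-pass filters. The case $p=1$ is the Gauss–Markov source.

The canonical correlations $\rho_1(U,V)\ge\rho_2(U,V)\ge\cdots$ of a Gaussian pair are the singular values of
$$\operatorname{Cov}(U)^{-1/2}\operatorname{Cov}(U,V)\operatorname{Cov}(V)^{-1/2}.$$

**Theorem 1.** *For a source as in Section II, the following are equivalent:*

*(a) The source ages by processing.*

*(b) $\rho_j(X_{\mathbf s},X_{\mathbf t})\le\rho_j(X_{\mathbf s'},X_{\mathbf t})$ for all $j$ and all $\mathbf s\le\mathbf s'<\mathbf t$.*

*(c) The source is a cascade source.*

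**Theorem 2.** *For a source as in Section II, the following hold:*

*(a) A cascade source ages monotonically. Moreover, when $m=1$, relation (1) can be realized by processing the samples alone.*

*(b) If the source ages monotonically and has exactly $p-1$ derivatives, $1\le p<\infty$, then its spectral density is $C/|P(i\omega)|^2$ for a real polynomial $P$ of degree $p$.*

*(c) A source that is not twice differentiable ages monotonically if and only if it is a cascade source.*

*Proof.* See Section V for both theorems. ∎

By Theorem 2(a), fresher samples of a cascade source are at least as good for estimating $X_t$ under every loss function. Three examples illustrate the theorems.

*1) Matérn sources.* Let $f(\omega)\propto(1+\omega^2)^{-\nu-1/2}$ with $\nu>0$. The source ages by processing for $\nu=\frac12,\frac32,\frac52,\dots$. For every other $\nu$, there is a set of samples that becomes strictly more informative when it is made older.

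*2) Series and parallel connections.* Two first-order filters in series give a source that ages by processing. The sum of two independent Gauss–Markov sources with different time constants does not even age monotonically.

*3) Markov sources.* Suppose that (1) were required for all $m$ with no processing of the target. Take $n=1$ and $m=2$. A combination of $X_{t_1},X_{t_2}$ that is independent of $X_{s'}$ would also be independent of $X_s$. The kernel $K(x+y)$, $x,y>0$, would then have rank one, so $K(t)=K(0)e^{-\lambda|t|}$. This stricter requirement admits only Gauss–Markov sources, which is why Definition 1 allows processing on both sides.

## IV. Online Sampling of Cascade Sources

### A. Problem Formulation

Let $S_1=D_0=0$. Let the service times be i.i.d. copies of $Y$, where $\mathbb E[Y]<\infty$ and $Y\ge y$ for a constant $y>0$. The set $\Pi$ consists of the causal policies with $\mathbb E[S_i]<\infty$ in which $S_{i+1}$ is determined by $Y_1,\dots,Y_i$ and an independent random seed. We use the delivery-epoch form of the objective in [1]:
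$$\bar I(\pi)=\liminf_{n\to\infty}\frac{\mathbb E\int_{D_1}^{D_{n+1}}I(X_t;\mathbf W_t)\,dt}{\mathbb E[D_{n+1}-D_1]},\qquad \beta=\sup_{\pi\in\Pi}\bar I(\pi). \tag{3}$$
The zero-wait policy $\pi_0$ takes $S_{i+1}=D_i$. For $u\ge y$, define
$$r(u)=\lim_{n\to\infty}I(X_u;X_0,X_{-y},\dots,X_{-ny}).$$

### B. Structure of Optimal Sampling

**Theorem 3.** *Let $X_t$ be a cascade source.*

*(a) For any realization of the sampling and service times, taking each sample at $B_i$ instead of $S_i$ preserves all delivery times and does not decrease $I(X_t;\mathbf W_t)$ at any $t$.*

*(b) The supremum in (3) is unchanged if it is restricted to policies satisfying, for all $i$,*
$$D_i\le S_{i+1}\le\inf\big\{t\ge D_i:\ I(X_{t+Y_{i+1}};\mathbf W_{D_i}\mid Y_{i+1})\le\beta\big\}. \tag{4}$$
*Here the past timing is fixed and $Y_{i+1}$ is averaged out.*

*(c) If $\mathbb E[r(y+Y)]\le\bar I(\pi_0)$, then $\pi_0$ is optimal. This holds when $Y\equiv y$, in which case $\beta=\frac1y\int_y^{2y}r(u)\,du$.*

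For Markov sources, the upper limit in (4) is the optimal sampling time of [1], [4]. For cascade sources, it remains valid as a deadline.

*Proof.* Part (a) follows from Theorem 2(a), since $S_i\le B_i<t$ for every delivered sample. The modified policy is causal, because $B_{i+1}$ is known at time $D_i$.

For (b), we may therefore assume $Z_i=S_{i+1}-D_i\ge0$. Put
$$r_i(u)=I(X_{S_i+u};\mathbf W_{D_i}),\qquad T_i=Z_i+Y_{i+1},\qquad R_i=\int_{Y_i}^{Y_i+T_i}r_i(u)\,du.$$
The ratio in (3) equals $\sum_{i\le n}\mathbb E R_i/\sum_{i\le n}\mathbb E T_i$. By Theorem 2(a), $r_i$ and $r$ are non-increasing. Also $r_i\le r$, because the samples are at least $y$ apart.

The sequence $(X_{ky})_{k\in\mathbb Z}$ has a spectral density bounded away from zero. By the Szegő–Kolmogorov theorem it is purely nondeterministic, so $r(y)<\infty$ and $r(u)\to0$. By (2), $K$ is a positive multiple of the convolution of a Gaussian or two-sided exponential density with a probability measure. Hence $K>0$, and $0<\bar I(\pi_0)\le\beta\le r(y)$. It follows that
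$$R_i\le c+\tfrac\beta2T_i,\qquad c=\int_y^\infty\big(r(u)-\tfrac\beta2\big)^+du<\infty.$$

Take $0<\epsilon\le\beta/4$ and a policy $\pi$ with $\bar I(\pi)>\beta-\epsilon$. For all large $n$, the last bound gives $\sum_{i\le n}\mathbb ET_i\le4cn/\beta$, and so
$$\sum_{i\le n}\mathbb E[R_i-\beta T_i]\ge-4cn\epsilon/\beta. \tag{5}$$

Define a policy $\pi'$ on the same service times and seed, and mark its quantities with primes. It uses $Z_i'=\min\{Z_i,z_i\}$, where
$$z_i=\inf\{z\ge0:\ \mathbb E_Y[r_i'(Y_i+z+Y)]\le\beta\}.$$
This policy satisfies (4). Each of its sampling intervals is no longer than the corresponding one of $\pi$, so $r_i'\ge r_i$ by Theorem 2(a). Given $Y_1,\dots,Y_i$ and the seed, the function
$$z\mapsto\mathbb E_Y\int_{Y_i}^{Y_i+z+Y}\big(r_i'(u)-\beta\big)\,du$$
is non-increasing for $z\ge z_i$. These two facts give $\mathbb E[R_i'-\beta T_i']\ge\mathbb E[R_i-\beta T_i]$. Since $T_i'\ge y$, (5) yields $\bar I(\pi')\ge\beta-4c\epsilon/(\beta y)$. Letting $\epsilon\to0$ proves (b).

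Under the condition in (c), the upper limit in (4) is always $D_i$, so $\pi_0$ is the only policy satisfying (4). If $Y\equiv y$, then $r_i\uparrow r$ under $\pi_0$, and $\bar I(\pi_0)=\frac1y\int_y^{2y}r(u)\,du\ge r(2y)$. ∎

## V. Proofs of Theorems 1 and 2

A matrix or kernel is *totally nonnegative* (TN) if all its minors, with rows and columns in increasing order, are nonnegative. It is *strictly totally positive* (STP) if they are all positive. We use the following classical results.

- **(F1)** The product of a square STP matrix and a nonsingular TN matrix, in either order, is STP. The matrix $G_\epsilon=[\epsilon^{(i-l)^2}]$ is STP for $0<\epsilon<1$ and tends to the identity as $\epsilon\to0$ [11].
- **(F2)** A nonsingular symmetric TN matrix equals $LL^{\mathsf T}$, where $L$ is a product of a positive diagonal matrix and matrices $I+c\,e_{i+1}e_i^{\mathsf T}$ with $c\ge0$ [11].
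- **(F3)** If $K$ is continuous, even, integrable, and nonzero, then $K(t-s)$ is TN if and only if its Fourier transform has the form (2). This is the even case of Schoenberg's theorem [9].
- **(F4)** A smooth kernel $k$ on $\mathbb R^2$ is STP if $\det[\partial_s^i\partial_t^lk(s,t)]_{0\le i,l<n}>0$ for all $n,s,t$ [10, Ch. 2].
- **(F5)** If the Wronskians of $h_0,\dots,h_k$ have no zero on an interval for $k=0,\dots,n$, then each nontrivial combination of $h_0,\dots,h_n$ has at most $n$ zeros there [21, Ch. XI].

### A. Two Lemmas on Positive Sequences

Call a sequence $w_1,\dots,w_M$ in an $N$-dimensional real space *positive* if all determinants $\det(w_{i_1},\dots,w_{i_N})$ with $i_1<\dots<i_N$ are nonzero and have the same sign. The definition has three direct consequences.

1. A nonzero linear functional that vanishes on $N-1$ of the vectors vanishes on no other. Its sign is constant on each run of consecutive vectors containing no zero.
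2. Delete $w_l$, negate all vectors on either one of its two sides, and pass to the quotient by $w_l$. The result is positive in dimension $N-1$. We call this *contraction* at $w_l$.
3. A window $x_1,\dots,x_{N+1}$ of consecutive vectors satisfies a relation $\sum_l(-1)^lc_lx_l=0$ with all $c_l>0$, by Cramer's rule.

For $1\le k\le N$, the spans of $x_1,\dots,x_k$ and of $x_{k+1},\dots,x_{N+1}$ therefore meet in the line generated by
$$z=\sum_{l\le k}(-1)^{k-l}c_lx_l=\sum_{l>k}(-1)^{l-k-1}c_lx_l. \tag{6}$$

**Lemma 1.** *Replacing the two vectors $x_k,x_{k+1}$ by the single vector $z$ leaves the sequence positive.*

*Proof.* Let $\varphi$ be a functional that vanishes on $N-1$ vectors of the sequence other than $x_k,x_{k+1}$, with $\varphi(x_k)>0$. It suffices to show that $\varphi(z)>0$. We use induction on $N$.

If $k=1$ or $k=N$, then $z$ is a positive multiple of $x_k$ or $x_{k+1}$, and the claim holds. So let $2\le k\le N-1$.

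Suppose first that $\varphi$ vanishes at a vector of the window. Contract at that vector, negating the side that does not contain $x_k$. The image of $z$ lies in the spans of both parts of the shortened window and has a positive coefficient on $x_k$. It is thus a positive multiple of the vector (6) for that window. The induction hypothesis gives $\varphi(z)>0$.

Otherwise, $\varphi$ is positive on the whole window. Keep $N-2$ of its zeros. Let $\varphi_1$ vanish on these and on $x_1$, and let $\varphi_2$ vanish on these and on $x_{N+1}$, both being positive at $x_k$. They span the functionals with these $N-2$ zeros, so $\varphi=\alpha_1\varphi_1+\alpha_2\varphi_2$. Evaluating at $x_{N+1}$ and $x_1$ gives $\alpha_1,\alpha_2>0$. The previous case applies to $\varphi_1$ and $\varphi_2$, so $\varphi(z)>0$. ∎

**Lemma 2.** *Split a positive sequence of at least $2N+1$ vectors in dimension $N$ into four consecutive blocks, some possibly empty. Let $\ell_1,\dots,\ell_4$ be distinct lines through the origin of $\mathbb R^2$. A linear map $\Phi$ that sends block $k$ into $\ell_k$ for each $k$ has rank at most one.*

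*Proof.* We use induction on $N$, the case $N=1$ being trivial. If a block contains $N$ vectors, it spans the space and the claim follows.

Otherwise, note that the first two blocks or the last two blocks together contain at least $N+1$ vectors. Choose a window inside that pair. It meets both blocks, and we split it at their boundary. The vector $z$ in (6) is mapped into two distinct lines, so $\Phi(z)=0$. Apply Lemma 1 and then contract at $z$. This leaves at least $2(N-1)+1$ vectors in dimension $N-1$, again in four blocks. The induced map satisfies the hypothesis and has the same rank as $\Phi$. ∎

### B. Monotonicity of Canonical Correlations

Let $U=(U_1,\dots,U_n)$ and $V=(V_1,\dots,V_m)$ be jointly Gaussian. A *canonical pair* with value $\rho\in(0,1)$ consists of unit-variance variables $u=\sum_ia_iU_i$ and $v=\sum_lb_lV_l$ such that
$$\operatorname{Cov}(U_i,v-\rho u)=0,\qquad\operatorname{Cov}(V_l,u-\rho v)=0\qquad\text{for all }i,l. \tag{7}$$
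These are the singular vector equations for the canonical correlation $\rho$.

**Lemma 3.** *Suppose that the covariance $\Sigma$ of $(U,V)$ is STP. Then its $\min\{n,m\}$ canonical correlations are distinct and lie in $(0,1)$. In every canonical pair, the coefficients $a_1,\dots,a_n$ are nonzero and alternate in sign.*

*Proof.* The correlations lie in $(0,1)$ because $\Sigma$ is nonsingular and $\operatorname{Cov}(U,V)$ has full rank. With $N=n+m$, consider the sequence
$$(-1)^{N-1}e_N,\ \dots,\ -e_2,\ e_1,\ \Sigma e_1,\ \dots,\ \Sigma e_N.$$
By Laplace expansion, each ordered determinant equals a minor of $\Sigma$, the empty minor being 1. The sequence is therefore positive.

Define the rank-two map
$$\Phi(w)=\Big(\sum_ia_iw_i,\ \sum_lb_lw_{n+l}\Big).$$
By (7), it sends the consecutive blocks of lengths $m,n,n,m$ into the four distinct lines generated by
$$(0,1),\quad(1,0),\quad(1,\rho),\quad(\rho,1).$$
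If $a_i=0$, then $\Phi(e_i)=0$. Contracting at $\pm e_i$ leaves $2(N-1)+1$ vectors and a map of rank two, contrary to Lemma 2. Hence every $a_i$ is nonzero.

If a canonical correlation were repeated, a linear combination of two of its pairs would give a canonical pair with $a_1=0$. If $a_ia_{i+1}>0$, replace $U_i$ by $U_i+(a_{i+1}/a_i)U_{i+1}$. The covariance stays STP by (F1), while the coefficient of $U_{i+1}$ in $u$ becomes zero. Both cases are impossible. ∎

**Proposition 1.** *Let $(U_1,\dots,U_{n+1},V_1,\dots,V_m)$ be Gaussian with a nonsingular TN covariance. Let $U^{(k)}$ be $(U_1,\dots,U_{n+1})$ with $U_k$ omitted. Then*
$$\rho_j(U^{(k+1)},V)\le\rho_j(U^{(k)},V)\qquad\text{for all }j\text{ and }1\le k\le n.$$

*Proof.* Let $\mathcal K$ be the set of symmetric STP matrices of order $n+m+1$. A nonsingular symmetric TN matrix $\Sigma$ is the limit of $G_\epsilon\Sigma G_\epsilon\in\mathcal K$. By continuity, it suffices to treat $\Sigma\in\mathcal K$.

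The set $\mathcal K$ is path connected. Indeed, by (F2), any two of its members are joined through the identity by a path of nonsingular symmetric TN matrices. The map $\Sigma\mapsto G_\epsilon\Sigma G_\epsilon$ moves this path into $\mathcal K$, and letting $\epsilon\to0$ at its ends joins it to the original matrices.

Fix $j$. For $\Sigma\in\mathcal K$ and $1\le k\le n+1$, let $(u,v)$ be the $j$-th canonical pair of $(U^{(k)},V)$. Denote its value by $\rho$ and the coefficients of $u$ by $a_1,\dots,a_n$, and put
$$E_k=\operatorname{Cov}(U_k,v-\rho u).$$
By Lemma 3, the pair is unique up to a common sign and locally depends smoothly on $\Sigma$. Thus $a_1E_k$ is a continuous function on $\mathcal K$. If $E_k=0$, then $(u,v)$ would be a canonical pair for the full vector, with a zero coefficient on $U_k$. Lemma 3 excludes this, so $a_1E_k$ has a constant sign $\sigma_k$ on $\mathcal K$. We determine these signs and then differentiate.

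*Step 1: $\sigma_{k+1}=-\sigma_k$.* Put $\bar U=U_k+U_{k+1}$. The vectors
$$(\dots,U_k,\bar U,\dots,V)\quad\text{and}\quad(\dots,\bar U,U_{k+1},\dots,V)$$
both have covariance in $\mathcal K$. Omitting entry $k$ from the first and entry $k+1$ from the second leaves the same vector. The two resulting values of $E$ sum to $\operatorname{Cov}(\bar U,v-\rho u)=0$.

*Step 2: $\sigma_2=+1$.* Let $(U_2,\dots,U_{n+1},V)$ have an STP covariance, and set $U_1=U_2+\xi$ with $\xi$ an independent standard Gaussian. The full covariance is obtained by duplicating the first row and column and then increasing the $(1,1)$ entry. It is nonsingular and TN, so it lies in the closure of $\mathcal K$. The covariance of $(U^{(2)},V)$ is STP, so $a_1E_2$ is continuous at this point. By (7),
$$0=\operatorname{Cov}(U_1,v-\rho u)=E_2-\rho a_1.$$
Hence $a_1E_2=\rho a_1^2>0$, and $\sigma_2=+1$.

These steps give $\sigma_k=(-1)^k$. Since the $a_i$ alternate, the pair belonging to $U^{(k+1)}$ satisfies
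$$a_kE_{k+1}>0\quad\text{on }\mathcal K. \tag{8}$$

*Step 3: Interpolation.* For $0\le\theta\le1$, replace the entry $U_k$ of $U^{(k+1)}$ by $U(\theta)=(1-\theta)U_k+\theta U_{k+1}$. This moves $U^{(k+1)}$ to $U^{(k)}$. Let $\rho(\theta)$ be the $j$-th canonical correlation with $V$.

Equations (7) say that $\operatorname{Cov}(u,v)-\frac\rho2(\operatorname{Var}u+\operatorname{Var}v)$ is stationary in the coefficients. We may therefore differentiate with the coefficients held fixed. For $\theta<1$,
$$\frac{d\rho}{d\theta}=a_k\operatorname{Cov}(U_{k+1}-U_k,\,v-\rho u)=\frac{a_k\operatorname{Cov}(U_{k+1},v-\rho u)}{1-\theta},$$
where the second equality uses $\operatorname{Cov}(U(\theta),v-\rho u)=0$. The vector $(\dots,U(\theta),U_{k+1},\dots,V)$ has covariance in $\mathcal K$, so the derivative is positive by (8). ∎

### C. Sufficiency in Theorem 1, and Theorem 2(a)

*(c) implies (b).* By (F3), the values of a cascade source at increasing times have a nonsingular TN covariance. Change $\mathbf s$ into $\mathbf s'$ one coordinate at a time, starting with the last. No move passes another sampling time, so Proposition 1 applies to each move.

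*(b) implies (a).* Separate invertible linear maps turn a nonsingular Gaussian pair into two standard Gaussian vectors whose cross-covariance is diagonal, with entries $\rho_j$. Apply these maps to $(X_{\mathbf s'},X_{\mathbf t})$, whose correlations are $\rho_j'\ge\rho_j$. Multiply the $j$-th sample coordinate by $\kappa_j=\rho_j/\rho_j'$, taking $\kappa_j=1$ if $\rho_j'=0$. Add independent Gaussian noise of variance $1-\kappa_j^2$. The result is the canonical form of $(X_{\mathbf s},X_{\mathbf t})$, and inverting the maps for that pair gives (1).

When $m=1$, both canonical forms can use the target coordinate $X_t/\sqrt{K(0)}$, so the target is left unchanged. This proves Theorem 2(a).

### D. Proof of Theorem 2(b) and (c)

Write $\partial$ for differentiation. The following lemma is standard.

**Lemma 4.** *Let $c\ge0$, and suppose that the kernel $K(c+x+y)$, $x,y>0$, has rank at most $q$. Then the functions $K(c+y+\cdot)$, $y>0$, span the solution space of $P(\partial)h=0$ on $(0,\infty)$, for a real monic polynomial $P$ of degree at most $q$.*

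*Proof.* Their span has dimension $d\le q$ and is invariant under left shifts. The shifts act on it as a continuous matrix semigroup $e^{Ay}$. The characteristic polynomial $P$ of $A$ therefore annihilates the span, and its solution space also has dimension $d$. ∎

Suppose that the source ages monotonically and has exactly $p-1$ derivatives, so that
$$\int\omega^{2p-2}d\mu<\infty=\int\omega^{2p}d\mu.$$
Let $J=(X_0,X_0',\dots,X_0^{(p-1)})$, and fix $s<-h<0<t$. Compare the two sampling tuples obtained by placing $s$ or $-h$ before $(-(p-1)\epsilon,\dots,-\epsilon,0)$. Taking divided differences and letting $\epsilon\to0$ gives
$$\operatorname{Var}(X_t\mid X_s,J)\ge\operatorname{Var}(X_t\mid X_{-h},J). \tag{9}$$

Given $J$, observing $X_{-h}$ is equivalent to observing its Taylor remainder, whose spectral representation is
$$\psi_h(\omega)=e^{-ih\omega}-\sum_{k<p}\frac{(-ih\omega)^k}{k!}.$$
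The ratio $|\psi_h(\omega)|/h^p$ is at most $|\omega|^p/p!$ and converges to this bound as $h\to0$. Fatou's lemma gives $\|\psi_h\|/h^p\to\infty$, with the norm taken in $L^2(\mu)$. Thus $\psi_h/\|\psi_h\|$ tends to zero uniformly on bounded sets, and hence weakly in $L^2(\mu)$.

The normalized remainder is therefore asymptotically uncorrelated with $(J,X_t)$, and the right side of (9) tends to $\operatorname{Var}(X_t\mid J)$. Consequently, $X_s$ and $X_t$ are conditionally independent given $J$:
$$K(t-s)=\operatorname{Cov}(X_s,J)\operatorname{Cov}(J)^{-1}\operatorname{Cov}(J,X_t),\qquad s<0<t.$$

Lemma 4, with $c=0$, now gives a polynomial $P$ of degree $q\le p$. Its roots have negative real parts because all translates of $K$ tend to zero. Taking Fourier transforms gives $f(\omega)=Q(\omega)/|P(i\omega)|^2$ for a nonzero polynomial $Q$. Integrability of $\omega^{2p-2}f(\omega)$ forces $\deg Q\le2(q-p)$. Hence $q=p$ and $Q$ is constant, which proves (b).

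For (c), we have $p\le2$. If $P$ had nonreal roots, $K$ would be a damped sinusoid on $(0,\infty)$. It would vanish at one lag and be nonzero at a larger lag, contradicting monotonic aging with one sample. So the roots are real and (2) holds. The converse is part (a). ∎

### E. Necessity in Theorem 1

The processing in (1) may be nonlinear. The next lemma shows that it still cannot increase the rank of the cross-covariance, even in a limit.

**Lemma 5.** *Let $(U_k,V_k)\preceq(U_k',V_k')$ be Gaussian pairs of fixed dimensions. Suppose that their joint covariances converge to the nonsingular covariances of $(U,V)$ and $(U',V')$, respectively. Then*
$$\operatorname{rank}\operatorname{Cov}(U,V)\le\operatorname{rank}\operatorname{Cov}(U',V').$$

*Proof.* For a nonsingular Gaussian pair, consider the operator $g(V)\mapsto\mathbb E[g(V)\mid U]$ between the $L^2$ spaces. By the Hermite expansion [17], its nonzero singular values are the products $\prod_j\rho_j^{\alpha_j}$ of the nonzero canonical correlations, with integers $\alpha_j\ge0$.

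Under $\preceq$, the operator of the processed pair is the original operator composed with a contraction on each side. Its ordered singular values are therefore no larger (compare [16]). Each ordered singular value is continuous in the $\rho_j\in[0,1)$, so the comparison passes to the limit.

If the cross-covariance has rank $d$, the number of singular values exceeding $\epsilon$ is $\Theta((\log\frac1\epsilon)^d)$ as $\epsilon\to0$. Comparing these counts proves the lemma. ∎

Suppose now that the source ages by processing. A scalar stationary Gaussian process is time reversible, so (1) also applies to moves of the target. By transitivity,
$$(X_{\mathbf s},X_{\mathbf t})\preceq(X_{\mathbf s'},X_{\mathbf t'})\quad\text{whenever }\mathbf s\le\mathbf s'<\mathbf t'\le\mathbf t. \tag{10}$$

**Case 1: finitely many derivatives.** The source ages monotonically, so Section V-D applies. Let $\eta(x)$ be a column vector whose entries form a basis of the solutions of $P(\partial)h=0$. By Lemma 4,
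$$K(x+y)=\eta(x)^{\mathsf T}H\eta(y),\qquad x,y>0,$$
with $H$ a nonsingular $p\times p$ matrix.

Suppose that $P$ has a root $-\sigma+i\omega_0$ with $\omega_0>0$. Take $\mathbf s'=(-p\pi/\omega_0,\dots,-\pi/\omega_0)$. The solution $e^{-\sigma x}\sin\omega_0x$ vanishes at all the points $-s_i'$. Hence $\operatorname{Cov}(X_{\mathbf s'},X_{\mathbf t})$ has rank less than $p$ whenever $t_1>0$.

The entries of $\eta$ are linearly independent on every interval. We can therefore choose $p$-tuples $\mathbf s\le\mathbf s'$ and $\mathbf t$, with $t_1>0$, for which $\operatorname{Cov}(X_{\mathbf s},X_{\mathbf t})$ has rank $p$. This contradicts Lemma 5. All roots of $P$ are thus real, and (2) holds.

**Case 2: infinitely many derivatives.** Let $J_n(t)=(X_t,\dots,X_t^{(n-1)})$ and
$$\tau_n(t)=\det\operatorname{Cov}(J_n(0),J_n(t))=\det\big[(-1)^iK^{(i+l)}(t)\big]_{0\le i,l<n}.$$
Each $\tau_n$ is continuous and even, with $\tau_n(0)>0$. It suffices to prove that no $\tau_n$ has a zero. In that case $K(t-s)$ is STP by (F4). Also, $\tau_1,\tau_2>0$ make $K$ positive and log-concave, so $K$ is integrable because it tends to zero. Then (F3) gives (2).

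Suppose that zeros exist, and let $c_0$ be the infimum of the positive zeros of all the $\tau_n$.

*Step 1: A compactly supported function.* Let $\tau_n(c)=0$ with $c>0$, and take any $n$-tuples with $s_n<0$ and $t_1>c$. In (10), let $\mathbf s'$ collapse to $0$ and $\mathbf t'$ collapse to $c$, using divided differences as coordinates. Lemma 5 shows that $\operatorname{Cov}(X_{\mathbf s},X_{\mathbf t})$ is singular. By Lemma 4, $K$ is an exponential polynomial on $(c,\infty)$.

The exponential polynomials obtained for different $c$ agree, by analyticity. Hence $P(\partial)K=0$ on $(c_0,\infty)$ for one real monic polynomial $P$, of degree $q$ say. Put
$$g=P(\partial)P(-\partial)K.$$
This function is smooth and even, and it vanishes outside $[-c_0,c_0]$. Since $g(0)=\int|P(i\omega)|^2d\mu>0$, we have $c_0>0$.

The Wronskian of $K,K',\dots,K^{(n-1)}$ is $\pm\tau_n$, which has no zero in $(-c_0,c_0)$. By (F5), for every $n$,
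$$g^{(n)}\text{ has at most }n+2q\text{ zeros in }(-c_0,c_0). \tag{11}$$

*Step 2: Contradicting (11).* The function $G(\zeta)=\int g(x)e^{\zeta x}dx$ is nonzero, entire of exponential type, and tends to zero at both ends of the imaginary axis. It is therefore not a polynomial times an exponential. By Hadamard's theorem, it has infinitely many zeros.

The functions
$$G_n(\zeta)=\int g(x)(1-\zeta x/n)^{-n-1}dx$$
converge to $G$ locally uniformly. By Hurwitz's theorem, for large $n$ the function $G_n$ has $k>2q$ distinct nonzero zeros $\zeta_1,\dots,\zeta_k$ in a fixed disc. Since $g$ is real, we may take this set closed under conjugation. Put $z_l=n/\zeta_l$, so that $|z_l|>c_0$ for large $n$. Integration by parts gives
$$\int\frac{g^{(n)}(x)}{z_l-x}\,dx=(-1)^nn!\,z_l^{-n-1}G_n(\zeta_l)=0.$$
Also, $g^{(n)}$ is orthogonal to all polynomials of degree less than $n$. By partial fractions,
$$\int_{-c_0}^{c_0}\frac{g^{(n)}(x)R(x)}{\prod_{l=1}^k(z_l-x)}\,dx=0\qquad\text{for every polynomial }R\text{ with }\deg R<n+k. \tag{12}$$

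The denominator is real and has constant sign on the interval. Choose $R$ to have simple zeros exactly at the sign changes of $g^{(n)}$. By (11), $\deg R\le n+2q<n+k$. The integrand in (12) then does not change sign and has finitely many zeros, which is impossible. This completes the proof of Theorem 1. ∎

## VI. Discrete-Time Examples

Proposition 1 does not depend on the time axis. It therefore also applies in the slotted model of [1], to any Gaussian source with nonsingular TN covariance matrices. One example is white noise passed through a filter
$$\frac{\prod_l(1+b_lz^{-1})}{\prod_l(1-a_lz^{-1})},\qquad0\le a_l<1,\quad b_l\ge0,$$
with finitely many factors. Each factor has a TN Toeplitz matrix, so the covariance is TN by the Cauchy–Binet formula. Relation (1) and Theorem 3(a) hold for these sources.

Some condition on the source is needed. Consider the stationary source
$$X_k=aX_{k-4}+\xi_k,\qquad0<a<1,$$
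with i.i.d. Gaussian $\xi_k$, integer sampling times, and $Y_i\equiv2$. It consists of four independent interleaved Markov chains. The mutual information in slot $k$ is $I_l=-\frac12\log(1-a^{2l})$, where $l\ge1$ is the smallest index for which $X_{k-4l}$ has been delivered.

*With queueing.* Sample in the slots congruent to $0,2,3,5$ modulo 8. The last two samples of each period wait one slot in the queue. Every sample arrives within three slots, and each chain is sampled once per period. The time-average information is $(I_1+I_2)/2$.

*Without queueing.* Let $x_k\in\{0,1\}$ indicate a sample in slot $k$, so that $x_k+x_{k+1}\le1$. Asymptotically, at most half of the slots can have information $I_1$.

We claim that among any five consecutive indices $l=k,\dots,k+4$, one has $x_l=x_{l+4}=0$. Otherwise, for $l=k,\dots,k+3$, the sum $x_l+x_{l+1}+x_{l+4}+x_{l+5}$ is both at least 2 and at most 2. This forces $x_l+x_{l+1}=1$ and $x_l+x_{l+4}=1$. The first family of equations gives $x_{k+4}=x_k$, which contradicts the second.

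For such an index $l$, slot $l+8$ has information at most $I_3$. The time average is therefore at most
$$\tfrac12I_1+\tfrac3{10}I_2+\tfrac15I_3.$$
Every policy that avoids queueing loses at least $(I_2-I_3)/5>0$.

## VII. Conclusion

Among scalar continuous-time stationary Gaussian sources with continuous, decaying covariance, aging is a form of data processing exactly for the cascade sources (2). For these sources, the no-queueing principle of [1] holds without the Markov property. Under the service assumptions of Section IV, the threshold rule of [1] bounds how long the sampler needs to wait.

Two questions remain open. For sources with two or more derivatives, we have not determined whether monotonic aging of the mutual information alone forces the form (2). For general random service times, we have not located the optimal sampling time inside the interval (4).
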